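\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Sharp Straggler Trade-offs for Fourier and Cosine Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encoded optimization protects a distributed computation against slow workers by multiplying the data by a redundant matrix. Gaussian matrices give strong guarantees but are expensive to apply, and it has been asked whether the discrete cosine transform (DCT) can replace them. We determine how many adversarial stragglers such encoders tolerate. The DCT with random signs and random rows fails: its load must grow like the product of the number of stragglers and the model complexity, where a Gaussian encoder needs only their sum. Our main result concerns the encoder that places $k$ data points at random among $m$ positions and applies one DCT or Fourier transform. Whenever $m/k$ is bounded away from one, it tolerates
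\[
\Theta\big(m\log(2m/k)/\log m\big)
\]
stragglers. As a consequence, the $L^1$ and $L^2$ norms are equivalent up to a factor $O(\sqrt{\log m})$ on the span of a random half of the first $m$ trigonometric functions. This is optimal, and for the trigonometric system it removes the $\log\log m$ from Talagrand's 1998 theorem on selecting a proportion of characters. We also obtain the restricted isometry property of optimal order $m/\log m$ for random partial Fourier matrices at any constant sampling rate.
\end{abstract}

\section{Introduction}

Large regression problems are solved by splitting the data among many workers, and a few slow workers, called stragglers, can hold up every iteration. Encoded optimization \cite{KSDY} multiplies the data by a matrix with $m$ rows before distributing it. The master then ignores up to $s$ late rows in each iteration.

Avestimehr, Mousavi Kalan and Soltanolkotabi \cite{AKS} analyzed this scheme for Gaussian encoders and arbitrary constraints. They found that a load $m$ proportional to $m_0+s$ suffices, where $m_0$ measures the complexity of the constraint set. A Gaussian encoder is dense, so it is slow to apply. They observed that a randomized DCT behaves similarly in simulations, and asked whether their theorem extends to it. Karakus, Sun, Diggavi and Yin \cite{KSDY} had proposed a different use of fast transforms, in which zeros are inserted at random locations of the data before a Fourier or Hadamard transform.

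How many stragglers can these encoders tolerate in the worst case? How does that number grow with the redundancy? Does the choice of transform matter? For the second encoder these are old questions of harmonic analysis: they ask how strongly a trigonometric polynomial with a random spectrum can concentrate on a small set. At constant redundancy, the work of Talagrand \cite{Tal} and of Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT} answers this up to factors of $\log\log m$. Those factors cannot be removed for general orthonormal systems, because one is really present for the Hadamard transform. Our contributions are as follows.

\begin{itemize}
\item We determine the straggler toleration of the zero-padded Fourier and cosine encoders up to constants, at every redundancy bounded away from one. There is no $\log\log m$ loss. This gives the optimal form of Talagrand's theorem for the trigonometric system.
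\item We answer the question of \cite{AKS} in the negative. Their randomized DCT can be defeated by $O(m/m_0)$ stragglers.
\item We show that one further DCT repairs this. The resulting encoder gives linear convergence under the same type of condition as in \cite{AKS}, with a load that is again additive in $m_0$ and $s$ up to logarithms.
\end{itemize}

\section{Problem formulation}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Unmarked norms are Euclidean norms and operator norms.

\subsection{Setting}
We observe $y=X\theta^*+w$ with $X\in\R^{n\times d}$. The prior is a closed set $\cK=\{\theta:\cR(\theta)\le\cR(\theta^*)\}$, and $\mathcal P$ is a Euclidean projection onto $\cK$. The rows of $AX$ and $Ay$ are distributed among the workers, where $A\in\R^{m\times n}$ is the encoder. If the rows in $S_\tau$ straggle at iteration $\tau$, the master computes
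\begin{equation}\label{iter}
\theta_{\tau+1}=\mathcal P\Big(\theta_\tau-\frac{\mu}{m}X^TA_{S_\tau^c}^TA_{S_\tau^c}(X\theta_\tau-y)\Big),\qquad \theta_0\in\cK .
\end{equation}
The sets $S_\tau$ have size at most $s$. They may depend on the encoder, the data and the iterates.

\subsection{Fast Encoders}
We index rows and columns from zero. The Fourier and cosine matrices of order $m$ are the unitary matrices with entries
\[
F_{tj}=\frac{1}{\sqrt m}e^{2\pi \mathrm{i} tj/m}\qquad\text{and}\qquad F_{tj}=\sqrt{\frac2m}\,\alpha_t\cos\frac{\pi t(2j+1)}{2m},
\]
where $\alpha_0=1/\sqrt2$ and $\alpha_t=1$ for $t\ge1$. Both can be applied in $O(m\log m)$ operations.

\begin{definition}[Randomized DCT \cite{AKS}]
For $m\le n$, let $A=\sqrt n\,HD$. Here $H$ consists of $m$ distinct random rows of the cosine matrix of order $n$, and $D$ is diagonal with independent random signs.
\end{definition}

\begin{definition}[Padded Encoder \cite{KSDY}]
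For $1\le k\le m$, let $A=\sqrt m\,F_\Lambda$. Here $F_\Lambda$ consists of the columns of $F$ indexed by a uniformly random set $\Lambda$ of size $k$.
\end{definition}

\subsection{Fundamental Resource Trade-offs}
The padded encoder satisfies $A^*A=mI$. Without stragglers, and with $k=n$, the iteration \eqref{iter} is therefore the uncoded one. The next quantity measures the damage that stragglers can do.

\begin{definition}[Straggler Distortion]
For the padded encoder, let
\[
\Delta(s)=\max_{|S|\le s}\Big\|I-\frac1mA_{S^c}^*A_{S^c}\Big\|=\max_{|S|\le s}\|F_{S,\Lambda}\|^2 .
\]
\end{definition}

The worst condition number of $A_{S^c}$ is at most $(1-\Delta(s))^{-1/2}$. Thus an upper bound on $\Delta(s)$ makes $A$ a numerically erasure-robust frame in the sense of \cite{FM}. Averaging over single rows gives $\Delta(1)\ge k/m$. We want to know how large $s$ can be before $\Delta(s)$ moves from $k/m$ towards one.

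\section{Main Results}

The answer is the critical straggler count
\[
s^*=m\,\frac{\log(2m/k)}{\log(2m)} .
\]

\begin{theorem}\label{main}
Let $F$ be the Fourier or cosine matrix of order $m\ge2$, and let $1\le k\le m$.
\begin{enumerate}
\item[(a)] For every $0<\eps<1$, with probability at least $1-1/m$,
\[
\Delta(s)\le \frac km+\eps\qquad\text{for all } s\le c\,\eps^{15}s^* .
\]
\item[(b)] With probability at least $1-Ce^{-\sqrt m}$,
\[
\Delta(s)\ge1-32\,\frac{s^*}{s}\qquad\text{for all } 1\le s\le m .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Computational Load vs.\ Straggler Toleration]
At a fixed redundancy $m/k>1$ the toleration is $\Theta(m/\log m)$. A constant fraction of stragglers is tolerated exactly when the redundancy is at least a fixed power of $m$. We have not optimized the exponent $15$.
\end{remark}

\begin{corollary}\label{harm}
Let $0<\gamma<1$ and $k\le(1-\gamma)m$, and let $\Lambda\subset\{0,\dots,m-1\}$ be a uniformly random set of size $k$.
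\begin{enumerate}
\item[(a)] With probability at least $1-1/m$, every $f(x)=\sum_{j\in\Lambda}f_je^{2\pi \mathrm{i} jx}$ satisfies
\[
\|f\|_{L^2[0,1]}\le C_\gamma\sqrt{\frac{\log(2m)}{\log(2m/k)}}\;\|f\|_{L^1[0,1]} .
\]
With probability at least $1-Ce^{-\sqrt m}$, the factor cannot be improved by more than a constant.
\item[(b)] Let $F$ be the Fourier matrix and $0<\eps<1$. With probability at least $1-2/m$, every unit vector $z$ with at most $c(\eps k/m)^{15}m/\log(2m)$ nonzero entries satisfies
\[
1-\eps\le\frac mk\|F_\Lambda^*z\|^2\le1+\eps .
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with Earlier Work]
For any uniformly bounded orthonormal system, Talagrand \cite{Tal} proved the inequality in (a) with the factor $\sqrt{\log m\log\log m}$ when $k/m$ is a small constant. His theorem extends earlier work of Bourgain. The paper \cite{GMPT} treats every proportion, with the factor $\sqrt{\log m}\,(\log\log m)^{5/2}$. To our knowledge these were also the best bounds for random subsets of the trigonometric system. At the other end of the range, $k\le m^{1-c}$, the constant factor in (a) follows from Bourgain's $\Lambda(p)$ theorem \cite{Bou}.

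For restricted isometries, the conjectured number of random Fourier rows at sparsity $s$ is $O(s\log m)$ \cite{CT,RV}. Haviv and Regev \cite{HR} proved that $O(s\log^2s\log m)$ rows suffice. Part (b) proves the conjectured bound when $k/m$ is a constant, and Theorem~\ref{main}(b) applied to $\Lambda^c$ shows that it is optimal there. We do not prove the conjecture when $k/m\to0$.
\end{remark}

\begin{remark}[Cosine vs.\ Hadamard]
Theorem~\ref{main}(a) is false for the Hadamard transform. With high probability, a random subset of $\mathbb F_2^{\log_2m}$ of density $1/2$ contains all nonzero points of a subspace of size $q\ge c\log m\log\log m$ \cite{Green}. The transform of their indicator has a fraction $1-1/q$ of its energy on $m/q$ rows. Subspaces cause a similar loss at lower sampling rates \cite{BLLMR}. So the cosine encoder tolerates more stragglers than the Hadamard encoder by an unbounded factor, and any proof of Theorem~\ref{main} must use the arithmetic of cyclic groups.
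\end{remark}

We now return to the iteration \eqref{iter}, using the quantities of \cite{AKS,ORS2}.

\begin{definition}[Problem Parameters]
Let $\cC$ be the closed cone generated by $\cK-\theta^*$. With $u,v$ ranging over the vectors of $\cC$ of norm at most one, set
\[
\rho=\sup u^T(I-\mu X^TX)v,\qquad \sigma_\cR=\sup\|Xu\|,\qquad \xi=\sup\frac{|u^TX^Tw|}{\|w\|},
\]
with $\xi=0$ if $w=0$. Let $\kappa_\cR=1$ if $\cK$ is convex and $\kappa_\cR=2$ otherwise. Let $\omega$ be the Gaussian width of the set of unit vectors in $X\cC$. For $\eta\ge1$, put $m_0=(\omega+\eta)^2$.
\end{definition}

\begin{theorem}\label{neg}
Let $A$ be the randomized DCT, with $10\le s\le m\le n$.
\begin{enumerate}
\item[(a)] Let $X$ consist of the first $d$ columns of $I_n$, and let $\cK=\R^d$, so that $m_0\le(\sqrt d+\eta)^2$. With probability at least $4/5$, there are a set $S$ with $|S|\le s$ and a unit vector $u$ such that
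\[
\frac1m\|A_{S^c}Xu\|^2\le\frac{800\,m}{d\,s}.
\]
\item[(b)] For any $X$ and $\cK$, with probability at least $1-e^{-\eta^2}$, all $S$ with $|S|\le s$ and all unit vectors $u\in X\cC$ satisfy
\[
\frac1m\|A_Su\|^2\le C\,\frac{s(m_0+\log m)}{m}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The Question of \cite{AKS}]
In (a), take $w=0$, $\mu=1$ and $d=s=\lceil m^{2/3}\rceil$. Then $\rho=0$, and the bound stated in \cite{AKS} for Gaussian encoders gives a contraction factor tending to zero. For the randomized DCT, a step from $\theta^*+u$ has contraction factor at least $1-800m^{-1/3}$. Part (b) shows that the product $m_0s$ is the right scale once $m_0\ge\log m$. The simulations in \cite{AKS} could not detect this failure. They use random stragglers and a Gaussian $X$, for which $HDX$ is exactly Gaussian.
\end{remark}

The padded encoder restores an additive trade-off. We allow it to follow a compression matrix $B$. The choice $B=I_n$ is always admissible.

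\begin{theorem}\label{conv}
Let $0<\eps<1$, and let $\cT$ be the set of unit vectors in $X\cC\cup\R w$. Suppose that $B\in\R^{k\times n}$ satisfies $|u^T(I-B^TB)v|\le\eps$ for all $u,v\in\cT$. Let $A=\sqrt m\,F_\Lambda B$ with $F$ the cosine matrix, and assume that $m\ge k/\eps$ and $s\le c\,\eps^{15}s^*$. With probability at least $1-1/m$, for every sequence of straggler sets and every $\tau$,
\[
\|\theta_{\tau+1}-\theta^*\|\le\kappa_\cR\big(\rho+5\eps\mu\sigma_\cR^2\big)\|\theta_\tau-\theta^*\|+\kappa_\cR\,\mu\big(\xi+5\eps\sigma_\cR\big)\|w\| .
\]
\end{theorem}

\begin{remark}[Convergence Rate vs.\ Computational Load]
For fixed $\eps$, a load $m=O(k+s\log(2s))$ suffices, and $m=O(s)$ suffices if $s\ge k^{1+c}$. By \cite[Theorem 3.3]{ORS1} and polarization, a normalized DCT with random signs and $k=O(\eps^{-2}m_0\log^4n)$ independently sampled rows is an admissible $B$ with probability $0.99$. Two DCTs therefore give the load $O(m_0\log^4n+s\log(2s))$. A longer product of randomized transforms was known to spread vectors, with polylogarithmic losses \cite{DMS}.
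\end{remark}

\section{Proofs}

For functions on $\Z_N$, we write $\E_x$ for the average over $x$. We set $\|g\|_r=(\E_x|g|^r)^{1/r}$, $\chi_j(x)=e^{2\pi \mathrm{i} jx/N}$ and $\hat g(j)=\E_x\,g\overline{\chi_j}$.

The main step is the following lemma, which is proved in the Appendix. It says that the power spectrum of a function with small support is close to a sum of weights with short descriptions.

\begin{lemma}\label{key}
Let $N\ge2$, $0<\eps\le1/4$ and $0<p\le\eps^6/4$. Put $I=\lceil\log_2N\rceil$ and $t_i=2^{-i}\sqrt p$. There are a countable family $\cV$ of functions $v:\Z_N\to[0,1]$ and numbers $b(v)\ge0$ with $\sum_{v\in\cV}2^{-b(v)}\le1$ such that the following holds. If $\|g\|_2\le1$ and $g$ has at most $pN$ nonzero values, then there are $v_1,\dots,v_I\in\cV$ with
\begin{gather}
\sum_{j\in\Z_N}\Big||\hat g(j)|^2-3\sum_{i=1}^It_i^2v_i(j)\Big|\le C\eps,\label{approx}\\
\sum_{i=1}^It_i^2\,b(v_i)\le C\eps^{-5}\Big(p\log N+\sqrt p\,\log\frac1p\Big).\label{cost}
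\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
It suffices to prove $\Delta(s)\le k/m+C\eps$ for $\eps\le1/4$ and $s\le\eps^{15}s^*$, and then rescale $\eps$. Put $\delta=k/m$ and $p=\eps^{15}s^*/m\le\eps^{15}$. We must bound $\|F_\Lambda^*z\|^2$ for all $s$-sparse unit vectors $z$.

In the Fourier case, take $N=m$, $g=\sqrt m\,z$, $y_j=j$ and $c_0=1$. In the cosine case, take $N=4m$, $y_j=2j+1$, $c_0=4$ and
\[
g=\sqrt{2m}\sum_t\alpha_tz_t\big(1_{\{t\}}+1_{\{-t\}}\big).
\]
In both cases $\|g\|_2=1$, the function $g$ has at most $pN$ nonzero values, the $y_j$ are distinct, and $|(F^*z)_j|^2=c_0|\hat g(y_j)|^2$.

Let $\lambda=\log(1+\eps/\delta)$. By concavity, $\lambda\ge\eps\log(1+1/\delta)\ge\frac\eps2\log(2m/k)$. Exponential moments for sampling without replacement are at most those for sampling with replacement \cite[Theorem 4]{Hoe}. Hence, for $v\in\cV$,
\[
\E\exp\Big(\lambda\sum_{j\in\Lambda}v(y_j)\Big)\le\exp\Big(\delta(e^\lambda-1)\sum_{j<m}v(y_j)\Big).
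\]
Also $\delta(e^\lambda-1)/\lambda\le\delta e^\lambda=\delta+\eps$. By Markov's inequality and a union bound, with probability at least $1-1/m$, every $v\in\cV$ satisfies
\begin{equation}\label{union}
\sum_{j\in\Lambda}v(y_j)\le(\delta+\eps)\sum_{j<m}v(y_j)+\frac{b(v)+\log m}{\lambda}.
\end{equation}

Apply \eqref{union} to $v_1,\dots,v_I$, multiply by $3c_0t_i^2$, and sum. Using \eqref{approx} on both sides, then \eqref{cost} and $\sum t_i^2\le p$, we get
\[
\|F_\Lambda^*z\|^2\le C\eps+(\delta+\eps)(1+C\eps)+\frac{C}{\eps^6\log(2m/k)}\Big(p\log N+\sqrt p\log\frac1p\Big).
\]
Here $p\log N\le2\eps^{15}\log(2m/k)$ and $\sqrt p\log(1/p)\le Cp^{7/15}\le C\eps^7$. The right side is therefore at most $\delta+C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $u$ be the normalized indicator of $q$ consecutive columns. Summing a geometric series gives $|(Fu)_t|^2\le2m/(qt^2)$ for $t\ge1$ in the cosine case. The same bound holds in the Fourier case once the rows are listed by their distance from $0$ modulo $m$. Hence
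\begin{equation}\label{tail}
\sum_{t\ge s}|(Fu)_t|^2\le\frac{4m}{qs}\qquad(s\ge1).
\end{equation}

Put $q=\lfloor m/(4s^*)\rfloor$. If $q=0$ the claim is trivial. Otherwise $q\ge m/(8s^*)$, $k\ge(2m)^{3/4}$ and $(k/2m)^q\ge(2m)^{-1/4}$.

Select each column independently with probability $k/2m$. Except with probability $e^{-k/6}$, at most $k$ columns are selected, and then the selection can be enlarged to a uniform set $\Lambda$ of size $k$. The selection contains one of $\lfloor m/q\rfloor$ disjoint runs of length $q$, except with probability $\exp(-\lfloor m/q\rfloor(2m)^{-1/4})$. Since $q\le\log(2m)$, both exceptions have probability at most $Ce^{-\sqrt m}$. Erase the first $s$ rows and apply \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{harm}]
For (a), apply Theorem~\ref{main}(a) with $\eps=\gamma/2$, and let $s$ be the largest admissible integer. Let $z$ lie in the range of $F_\Lambda$. Outside its $s$ largest entries, $z$ has energy at least $\gamma\|z\|^2/2$, and each entry there has modulus at most $\|z\|_{\ell_1}/(s+1)$. Therefore
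\[
\|z\|^2\le\frac{2\|z\|_{\ell_1}^2}{\gamma(s+1)} .
\]
Apply this to $z=(f(x+t/m))_{t<m}$, whose squared norm is $m\|f\|_{L^2}^2$. Taking square roots and integrating over $x$ gives the inequality. For optimality, take a modulated Fej\'er kernel on the run of length $q$ found above. Its two norms have ratio at least $c\sqrt q$.

For (b), apply Theorem~\ref{main}(a) with accuracy $\eps k/m$ to both $\Lambda$ and $\Lambda^c$, and use $\|F_\Lambda^*z\|^2+\|F_{\Lambda^c}^*z\|^2=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
For (a), choose $u$ so that $DXu$ is the normalized indicator of the first $d$ coordinates. Put $T=\lfloor sn/(10m)\rfloor\ge sn/(20m)$, and let $S$ consist of the selected rows whose frequency is less than $T$. Then $\E|S|\le s/10$. By \eqref{tail} for the cosine matrix of order $n$,
\[
\E\,\frac1m\|A_{S^c}Xu\|^2\le\frac{4n}{dT}\le\frac{80m}{ds}.
\]
Two applications of Markov's inequality prove (a).

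For (b), condition on $H$. Each row $A_i$ has independent symmetric entries bounded by $\sqrt2$. The contraction principle gives $\E\sup_u\pm A_iu\le\sqrt\pi\,\omega$, where $u$ ranges over the unit vectors of $X\cC$. By concentration for convex Lipschitz functions \cite[Theorem 6.10]{BLM}, each supremum exceeds its mean by $r$ with probability at most $e^{-r^2/16}$. Take $r^2=16(\eta^2+\log2m)$, use a union bound, and sum over $i\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
Theorem~\ref{main}(a) gives $\Delta(s)\le2\eps$. Thus $Q=\frac1mA_{S_\tau^c}^TA_{S_\tau^c}$ satisfies
\[
|u^T(I-Q)v|\le\eps+2\eps(1+\eps)\le5\eps\qquad(u,v\in\cT).
\]
The rest is the standard argument of \cite{ORS2}. Write $h=\theta_\tau-\theta^*$ and $h'=\theta_{\tau+1}-\theta^*$. Both lie in $\cC$. Since $\theta^*\in\cK$, the defining property of the projection gives
\[
\|h'\|^2\le\kappa_\cR\,h'^T\big(h-\mu X^TQ(Xh-w)\big).
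\]
Replacing $Q$ by $I$ changes the inner product by at most $5\eps\mu\sigma_\cR\|h'\|(\sigma_\cR\|h\|+\|w\|)$. After the replacement, it is at most $\|h'\|(\rho\|h\|+\mu\xi\|w\|)$.
\end{proof}

\section{Appendix}

This section proves Lemma~\ref{key}. A sender who knows $g$ describes $v_1,\dots,v_I$ to a receiver who knows only $N$, $p$ and $\eps$. Naming a frequency costs about $\log N$ bits, so the sender must name very few. The sender first describes small sets, called containers, which hold most of the spectrum. Frequencies inside a container are then cheap to name.

Several ingredients have earlier sources. The sampling is Maurey's empirical method, and the decomposition by coefficient size follows \cite{HR}. The rank estimate in Section~\ref{large} adapts the design-matrix argument of \cite{BDWY}. Counting sets through their additive relations appears in \cite{Green}. The greedy approximation in Section~\ref{weights} is a form of mirror descent, which was applied to large spectra in \cite{Lee}.

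\subsection{Notation and containers}
Write $\langle f,h\rangle=\operatorname{Re}\E_xf\bar h$. An \emph{atom} of frequency $j$ is one of the four functions $\pm\chi_j$, $\pm\mathrm{i}\chi_j$. Put
\[
a_j=|\hat g(j)|,\qquad L=\frac{\eps^4}{p}\ge\frac4{\eps^2},\qquad \Gamma_i=\{j:t_i<a_j\le2t_i\},\qquad W_i=\sum_{j:\,a_j>t_i}a_j .
\]
H\"older's inequality gives $a_j\le\|g\|_1\le\sqrt p$ and $\|g\|_{4/3}\le p^{1/4}$. Since $\sum a_j^2\le1$ and the $t_i$ decrease geometrically,
\begin{equation}\label{sums}
t_iW_i\le1,\qquad\sum_it_iW_i\le2,\qquad\sum_it_i^2\le p .
\end{equation}
The length of every list is sent in unary, so all messages are self-delimiting.

\begin{lemma}\label{cont}
For each $i\le I$ there is a message of $b_i$ bits that determines a set $\Omega_i\subset\Z_N$, such that
\begin{gather}
\sum_i\sum_{j\in\Gamma_i\setminus\Omega_i}a_j^2\le C\eps,\label{c1}\\
\sum_it_i^2b_i\le C\eps^{-5}\Big(p\log N+\sqrt p\log\frac1p\Big),\label{c2}\\
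\sum_it_i^2|\Omega_i|\le\frac{C\log N}{p}.\label{c3}
\end{gather}
\end{lemma}

We choose the messages at random and prove the three bounds in expectation. Markov's inequality then gives one choice that satisfies all three, with constants four times larger. Scales with $t_i\ge1/L$ and scales with $t_i<1/L$ are treated separately. Both use the following sampling estimate.

For $u:\Z_N\to[0,\infty)$, define
\[
T_u(j)=\sum_{j_1+j_2-j_3=j}u_{j_1}u_{j_2}u_{j_3}.
\]
Suppose that $\sum u_j^2\le2$, $0<\beta\le1$ and $M\beta\ge\sum u_j$. A \emph{sample} consists of $M$ independent draws. Each draw equals $j$ with probability $u_j/(M\beta)$, and is void with the remaining probability. Let $\tilde u_j$ be $\beta$ times the number of draws equal to $j$.

\begin{lemma}\label{var}
Let $\tilde T(j)$ be obtained from $T_u(j)$ by replacing the three factors $u$ by three independent copies of $\tilde u$. For either choice of sign, let $P(x)=\sum_{j_1\pm j_2=x}u_{j_1}u_{j_2}$, and define $\tilde P(x)$ in the same way from two copies. Then
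\[
\E\tilde T(j)=T_u(j),\qquad\operatorname{Var}\tilde T(j)\le12\beta\,T_u(j),\qquad\E\tilde P(x)^2\le6P(x).
\]
\end{lemma}

\begin{proof}
We have $\E\tilde u_j=u_j$ and $\E\tilde u_j\tilde u_{j'}\le u_j(u_{j'}+\beta1_{j=j'})$. Expand the squares and fix the first tuple of indices. Use $u_j\le\sqrt2$, and $P(x)\le2$ from the Cauchy--Schwarz inequality. This gives
\[
\E\tilde T^2\le T_u\big(T_u+6\beta+3\sqrt2\beta^2+\beta^3\big),\qquad\E\tilde P^2\le P\big(2+2\sqrt2\beta+\beta^2\big).\qedhere
\]
\end{proof}

\subsection{Large coefficients}\label{large}
In this subsection $i$ ranges over the scales with $t_i\ge1/L$. For $J\subset\Z_N$, write $T_J$ for $T_u$ with $u=a1_J$. Call $J$ a \emph{core} if $T_J(j)>La_j$ for every $j\in J$. A union of cores is a core. Let $J_i$ be the largest core contained in $\{j:a_j>t_i\}$.

\paragraph{Frequencies outside the cores carry little energy.}
Let $E=\bigcup_i(\Gamma_i\setminus J_i)$. This set contains no nonempty core. Indeed, if $J\subset E$ were one and $i$ were the last scale it meets, then $J\subset J_i$, which contradicts $J\cap\Gamma_i\subset E$.

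We can therefore delete the elements of $E$ one at a time, each time removing some $j$ with $T_J(j)\le La_j$, where $J$ is the current set. Such a deletion lowers
\[
\sum_{\substack{j_1,\dots,j_4\in J\\ j_1+j_2=j_3+j_4}}a_{j_1}a_{j_2}a_{j_3}a_{j_4}
\]
by at most $4a_jT_J(j)\le4La_j^2$. Hence $f=\sum_{j\in E}\hat g(j)\chi_j$ satisfies $\|f\|_4^4\le4L$, and
\begin{equation}\label{E1}
\sum_{j\in E}a_j^2=\langle g,f\rangle\le p^{1/4}(4L)^{1/4}=\sqrt2\,\eps .
\end{equation}

\paragraph{The container.}
Fix $i$, and write $t=t_i$, $J=J_i$ and $T=T_J$. If $J$ is empty, take $\Omega_i$ empty. Otherwise, let
\[
u=a1_J,\qquad M=\Big\lceil\eps^{-1}\sum_ju_j\Big\rceil,\qquad\beta=\frac1M\sum_ju_j\le\eps .
\]
Draw four independent samples $(j_{r,\ell})_{\ell\le M}$, for $r=1,\dots,4$. No draw is void. Let $\Omega_i$ be the set of all sums $j_{1,\ell_1}+j_{2,\ell_2}-j_{3,\ell_3}$.

By Lemma~\ref{var} and Chebyshev's inequality, each $j\in J$ lies outside $\Omega_i$ with probability at most $12\beta/T(j)\le12\eps/(Lt)\le12\eps$. Together with \eqref{E1}, this proves \eqref{c1} for these scales. By \eqref{sums}, $M\le2/(\eps t)\le1/p$ and $t^2|\Omega_i|\le t^2M^3\le8/p$, which proves \eqref{c3}.

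\paragraph{The samples have few degrees of freedom.}
A \emph{relation} is a tuple $(\ell_1,\dots,\ell_4)$ such that
\[
j_{1,\ell_1}+j_{2,\ell_2}-j_{3,\ell_3}-j_{4,\ell_4}=0\quad\text{in }\Z_N .
\]
Associate with it the vector $e_{1,\ell_1}+e_{2,\ell_2}-e_{3,\ell_3}-e_{4,\ell_4}\in\R^{4M}$. Let $V$ be the orthogonal complement of all these vectors. We claim that
\begin{equation}\label{rank}
\E\dim V\le120\,|J|/L .
\end{equation}

Define a $4M\times4M$ matrix $G$ as follows. For a position $\nu=(r,\ell)$, add up the vectors of all relations containing $\nu$. Multiply the sum by $\pm\beta^3/T(j_\nu)$, with the sign that makes entry $\nu$ nonnegative. This is row $\nu$ of $G$. Since $G$ vanishes on $V$, we have $\dim V\le\|G-I\|_F^2$.

Condition on $j_\nu=j$. The diagonal entry is $\tilde T(j)/T(j)$, where $\tilde T$ is formed from the other three samples. So
\[
\E(G_{\nu\nu}-1)^2\le12\beta/T(j).
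\]
The remaining entries in the columns of sample $r$ vanish.

If $\nu'$ is a position in another sample and $j_{\nu'}=j'$, then $|G_{\nu\nu'}|=\beta\tilde P(j\pm j')/T(j)$. Here $\tilde P$ is formed from the two remaining samples, with the signs dictated by the relation. We have $\sum_{j'}u_{j'}P(j\pm j')=T(j)$. The expected sum of squares over that sample is therefore at most
\[
M\sum_{j'}\frac{u_{j'}}{M\beta}\cdot\frac{6\beta^2P(j\pm j')}{T(j)^2}=\frac{6\beta}{T(j)} .
\]
Row $\nu$ thus contributes at most $30\beta/T(j)$ in conditional expectation. Summing over the $4M$ rows,
\[
\E\|G-I\|_F^2\le4M\sum_{j\in J}\frac{a_j}{M\beta}\cdot\frac{30\beta}{T(j)}\le\frac{120\,|J|}{L}.
\]
This proves \eqref{rank}.

\paragraph{The message.}
Represent the draws by integers in $[0,N)$. The left side of each relation is then $-N$, $0$ or $N$. \emph{This is the only place where we use that the group is cyclic.}

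The sender transmits $M$, a maximal linearly independent list of relations, and the integer value of each. A fixed rule completes the list to a basis of $\R^{4M}$ using $\dim V$ coordinate vectors. The sender also transmits the draws at those coordinates. The receiver recovers all four samples by solving a real linear system. Since $M\le1/p$,
\[
b_i\le C\big(1+M\log(1/p)+\dim V\cdot\log N\big).
\]
Now $t^2M\le\eps^{-1}\sqrt p\;tW_i+t^2$ and $t^2|J|\le tW_i$. By \eqref{sums} and \eqref{rank},
\[
\E\sum_it_i^2b_i\le C\Big(\eps^{-1}\sqrt p\log\frac1p+\frac{\log N}{L}\Big).
\]
This proves \eqref{c2} for these scales.

\subsection{Small coefficients}\label{small}
In this subsection $i$ ranges over the scales with $t_i<1/L$. The set of all triple sums would now be too large, so we use a truncated cubic function to predict the frequencies. For $z\in\mathbb C$, define
\[
\varphi(z)=\frac{L^2}{\max(|z|,L)^2},\qquad\psi(z)=\varphi(z)|z|^2z,\qquad\Phi(z)=\int_0^{|z|}r\min(r,L)^2\,dr .
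\]
Then $\psi$ is the gradient of $\Phi$, and $\Phi(z)\ge\frac14|z|^2\min(|z|,L)^2$.

\paragraph{Most frequencies are visible in $\psi(f_i)$.}
Start from the zero function and go through the scales in order. At scale $i$, set
\[
f_i=f_{i-1}+\sum_{j\in\Gamma_i}c_j\hat g(j)\chi_j ,
\]
where $(c_j)\in[0,1]^{\Gamma_i}$ minimizes $\E_x\Phi(f_i)-L\sum_{j\in\Gamma_i}c_ja_j^2$. Comparing with the choice $c_j=0$ and summing over scales gives $\E_x\Phi(f_i)\le L$. Hence
\begin{equation}\label{fourth}
\|f_i\|_2\le1,\qquad\E_x\,|f_i|^2\min(|f_i|,L)^2\le4L .
\end{equation}

If $c_j<1$, the derivative of the objective in $c_j$ is nonnegative. That is, $\langle\psi(f_i),\hat g(j)\chi_j\rangle\ge La_j^2$. Therefore
\begin{equation}\label{visible}
|\widehat{\psi(f_i)}(j)|\ge La_j\qquad\text{for all }j\in\Gamma_i\text{ with }c_j<1 .
\end{equation}

The other frequencies carry little energy. Let $f$ be the last of the functions $f_i$. Splitting according to whether $|f|\le L$, and using \eqref{fourth}, we get
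\begin{equation}\label{E2}
\sum_{j:\,c_j=1}a_j^2\le\langle g,f\rangle\le p^{1/4}(4L)^{1/4}+(4/L)^{1/2}\le3\eps .
\end{equation}

\paragraph{The message.}
Fix $i$, and write $t=t_i$ and $f=f_i$. Separating the real and imaginary parts of its coefficients expresses $f$ as a nonnegative combination of atoms. The total weight at frequency $j$ is
\[
u_j=|\operatorname{Re}\hat f(j)|+|\operatorname{Im}\hat f(j)| .
\]
Thus $\sum u_j^2\le2$ and $\sum u_j\le2W_i$. Put
\[
\beta=\eps Lt\le\eps,\qquad M=\lfloor2W_i/\beta\rfloor+1,\qquad\sigma_i^2=M\beta^2 .
\]
By \eqref{sums} and $Lp\le1$,
\begin{equation}\label{sigma}
M\beta\le3/t,\qquad\sum_i\sigma_i^2\le5\eps L\le2L .
\end{equation}

A draw selects each atom with probability equal to its weight divided by $M\beta$, and selects the zero function otherwise. For $r=0,1,2,3$, let $\tilde f_r$ be $\beta$ times the sum of $M$ draws, with all draws independent. Write $\tilde f_r=f+e_r$. At each point $x$, the variable $e_r(x)$ is a sum of $M$ independent centered terms bounded by $2\beta$. Thus
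\begin{equation}\label{mom}
\E|e_r(x)|^2\le\sigma_i^2,\qquad\E|e_r(x)|^4\le C\sigma_i^4,\qquad\E|e_r(x)|^6\le C\sigma_i^6 .
\end{equation}

The sender transmits all $4M$ draws, so $b_i\le CM\log N$. Since $t^2M\le2tW_i/(\eps L)+t^2$, we get $\sum_it_i^2b_i\le C\eps^{-5}p\log N$. This proves \eqref{c2} for these scales.

\paragraph{The container.}
The receiver forms the function
\[
Y=\varphi(\tilde f_0)\,\tilde f_1\tilde f_2\overline{\tilde f_3}.
\]
The receiver also forms the estimate $\tilde T$ of $T_u$ from the frequencies in samples $1$, $2$ and $3$, as in Lemma~\ref{var}. The container is
\[
\Omega_i=\big\{j:|\hat Y(j)|\ge Lt/2\big\}\ \cup\ \big\{j:\tilde T(j)\ge1/(2Lt)\big\}.
\]

Write $Y=\psi(f)+e_1e_2\bar e_3+Z$. We claim that
\begin{equation}\label{err}
\E\|Z\|_2^2\le CL\sigma_i^2 .
\end{equation}

To prove this, put $\tilde\varphi=\varphi(\tilde f_0)$, $Q=\varphi(f)|f|^2=\min(|f|,L)^2$ and $K=1+|e_0|/L$. By \eqref{fourth}, $\E_xQ^2\le4L$. Let $R=\max(|f|,L)$ and $\tilde R=\max(|\tilde f_0|,L)$. Then $|R-\tilde R|\le|e_0|$ and $R/\tilde R\le K$. It follows that
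\[
\tilde\varphi\le K^2\varphi(f),\qquad|\tilde\varphi-\varphi(f)|=\varphi(f)\frac{|R-\tilde R|}{R}\cdot\frac R{\tilde R}\Big(\frac R{\tilde R}+1\Big)\le2K^2\varphi(f)\frac{|e_0|}{R}.
\]
Since $\sigma_i\le L$, \eqref{mom} gives $\E K^4\le C$ and $\E K^4|e_0|^2\le C\sigma_i^2$ at every point.

Expanding the product in $Y$ splits $Z$ into terms of four kinds. We bound their mean squares, over $x$ and the draws, using the independence of the four samples.
\begin{enumerate}
\item The term $(\tilde\varphi-\varphi(f))|f|^2f$ is at most $2K^2|e_0|Q$ in modulus. Its mean square is at most $CL\sigma_i^2$.
\item Three terms have modulus $\tilde\varphi|f|^2|e_r|\le K^2Q|e_r|$, with $r\ge1$. Each has mean square at most $CL\sigma_i^2$.
\item Three terms have modulus at most $|f||e_r||e_{r'}|$, with $r\ne r'$. Each has mean square at most $\sigma_i^4\le2L\sigma_i^2$.
\item The term $(\tilde\varphi-1)e_1e_2\bar e_3$ vanishes unless $|\tilde f_0|>L$. By Chebyshev's inequality, its mean square is at most $\sigma_i^6(1+\sigma_i^2)/L^2\le12L\sigma_i^2$.
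\end{enumerate}
This proves \eqref{err}.

\paragraph{The container is small.}
By \eqref{fourth}, $\|\psi(f)\|_2^2\le4L^3$. With \eqref{sigma}, \eqref{mom} and \eqref{err}, this gives $\E\|Y\|_2^2\le CL^3$. By Parseval's identity, the first set in $\Omega_i$ has expected size at most $CL/t^2$. Since $\sum_j\tilde T(j)\le(M\beta)^3\le27/t^3$, the second set has size at most $54L/t^2$. There are at most $C\log N$ scales, so \eqref{c3} follows.

\paragraph{The container misses little energy.}
Let $j\in\Gamma_i$ satisfy $c_j<1$. We distinguish two cases.

Suppose first that $T_u(j)>1/(Lt)$. By Lemma~\ref{var}, $j$ lies outside the second set with probability at most $48\beta/T_u(j)\le48\eps L^2t^2\le48\eps$.

Suppose next that $T_u(j)\le1/(Lt)$. The $j$th Fourier coefficient of $e_1e_2\bar e_3$ is $\beta^3$ times a sum of $M^3$ uncorrelated terms, one for each triple of draws. Before centering, such a term has modulus one with probability $T_u(j)/(M\beta)^3$, and is zero otherwise. Centering in each of the three draws is an orthogonal projection, so it does not increase the second moment. Hence
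\[
\E\big|\widehat{e_1e_2\bar e_3}(j)\big|^2\le\beta^3T_u(j)\le\eps^3L^2t^2 .
\]
This coefficient therefore exceeds $Lt/4$ in modulus with probability at most $16\eps^3\le\eps$. If it does not, and if $|\hat Z(j)|\le La_j/4$, then \eqref{visible} gives $|\hat Y(j)|\ge Lt/2$, and so $j\in\Omega_i$.

Finally, the frequencies with $|\hat Z(j)|>La_j/4$ have total energy $\sum a_j^2\le16\|Z\|_2^2/L^2$. By \eqref{err} and \eqref{sigma}, the expectation of this quantity, summed over the scales, is at most $C\eps$. Together with \eqref{E2}, this proves \eqref{c1} and completes the proof of Lemma~\ref{cont}.

\subsection{From containers to weights}\label{weights}
Fix the messages of Lemma~\ref{cont}, and let $\bar\Omega_i=\Omega_1\cup\dots\cup\Omega_i$. Since $t_i^2$ decreases geometrically, \eqref{c3} also holds for $\bar\Omega_i$.

\paragraph{Approximating the coefficients.}
Let $\Psi(U)=\frac12\|U\|_4^2$. Its gradient is $\nabla\Psi(U)=|U|^2U/\|U\|_4^2$, with $\nabla\Psi(0)=0$. For an atom $\chi$, the function $\phi(r)=\|U+r\chi\|_4^4$ satisfies $\phi''\le12\sqrt\phi$. Hence $(\frac12\sqrt\phi)''\le3$, and
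\[
\Psi(U+r\chi)\le\Psi(U)+r\langle\nabla\Psi(U),\chi\rangle+\tfrac32r^2 .
\]

Start from $U=0$ and go through the scales $i=1,\dots,I$, with $\gamma_i=\eps t_i/2$. While some atom $\chi$ with frequency in $\bar\Omega_i$ satisfies $\langle g-\nabla\Psi(U),\chi\rangle>\gamma_i$, add $\gamma_i\chi/3$ to $U$.

Each step raises $\langle g,U\rangle-\Psi(U)$ by at least $\gamma_i^2/6$. This quantity starts at zero and never exceeds $\frac12\|g\|_{4/3}^2\le\frac12\sqrt p$. So the numbers $n_i$ of steps at the different scales satisfy
\begin{equation}\label{steps}
\sum_it_i^2n_i\le12\eps^{-2}\sqrt p .
\end{equation}
Let $h_i=\nabla\Psi(U)$ at the end of scale $i$. The stopping rule gives
\begin{equation}\label{close}
|\hat g(j)-\hat h_i(j)|\le\eps t_i\qquad(j\in\bar\Omega_i).
\end{equation}

At scale $i$, the sender transmits $n_i$ and the multiset of atoms used. The order of the atoms is not needed. The number of multisets of size $n_i$ from $4|\bar\Omega_i|$ atoms is at most $x^{-n_i}(1-x)^{-4|\bar\Omega_i|}$ for every $0<x<1$. Taking $x=p^2$, the message has length
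\[
b_i'\le C\big(1+n_i\log(1/p)+p^2|\bar\Omega_i|\big).
\]
By \eqref{steps} and \eqref{c3}, the lengths $b_i'$ also satisfy \eqref{c2}.

\paragraph{The weights.}
Let $\zeta(x)=\min(x,2)^2-\min(x,1)^2$ for $x\ge0$. This function is nondecreasing, takes values in $[0,3]$, and vanishes on $[0,1]$. By telescoping,
\begin{equation}\label{tele}
\sum_{i=1}^It_i^2\zeta(x/t_i)=\min(x,\sqrt p)^2-\min(x,t_I)^2 .
\end{equation}
Define
\[
v_i(j)=\tfrac13\,\zeta\big(|\hat h_i(j)|/t_i+\eps\big)\,1_{\bar\Omega_i}(j).
\]

The receiver can compute $v_i$ from the messages for scales $1,\dots,i$. Append one bit per scale to say whether another scale follows. The resulting code is prefix-free and depends only on $N$, $p$ and $\eps$. Let $\cV$ consist of all functions obtained in this way, and let $b(v)$ be the length of the shortest codeword for $v$. Kraft's inequality gives $\sum_v2^{-b(v)}\le1$. Moreover,
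\[
\sum_it_i^2b(v_i)\le\sum_it_i^2\sum_{i'\le i}(b_{i'}+b_{i'}'+1)\le\frac43\sum_it_i^2(b_i+b_i'+1),
\]
which proves \eqref{cost}.

It remains to prove \eqref{approx}. Write $\Sigma(j)=3\sum_it_i^2v_i(j)$. By \eqref{close},
\[
3v_i(j)\le\zeta(a_j/t_i+2\eps)\le\zeta\big((1+4\eps)a_j/t_i\big).
\]
The second inequality holds because the middle term vanishes unless $a_j/t_i>1/2$. By \eqref{tele}, $\Sigma(j)\le(1+4\eps)^2a_j^2$ for every $j$.

Conversely, suppose that $j\in\Gamma_i\cap\Omega_i$. For $i'\ge i$, we have $j\in\bar\Omega_{i'}$, so \eqref{close} gives $3v_{i'}(j)\ge\zeta(a_j/t_{i'})$. For $i'<i$, the right side of this inequality is zero. By \eqref{tele}, $\Sigma(j)\ge a_j^2-t_I^2$. The same bound is trivial if $j$ lies in no $\Gamma_i$, because then $a_j\le t_I$. Therefore
\[
\sum_j|a_j^2-\Sigma(j)|\le\big((1+4\eps)^2-1\big)+Nt_I^2+\sum_i\sum_{j\in\Gamma_i\setminus\Omega_i}a_j^2\le C\eps ,
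\]
by \eqref{c1} and $Nt_I^2\le p$. This proves Lemma~\ref{key}. \qed

\end{document}
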